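# Exact Asymptotics for Lossy Compression of the Gauss–Markov Source, from Central to Large Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block of $n$ samples of the Gauss–Markov source $U_i=aU_{i-1}+Z_i$ is to be represented by $M$ codewords so that the mean squared error exceeds $d$ with probability at most $\epsilon$. For fixed $\epsilon$, earlier work gives the smallest such $M$ up to a factor polynomial in $n$. We determine it up to a factor $1+o(1)$, for every real $a$ and every $d>0$. The result is uniform over all $\epsilon$ for which the rate stays in a compact subset of $(\log^+|a|,\infty)$, so $\epsilon$ or $1-\epsilon$ may be exponentially small. The answer is $C(\theta)\sqrt n$ times the reverse waterfilling code size. Here $C$ is explicit, and the water level $\theta$ is the one at which the waterfilling noise exceeds the distortion threshold with probability $\epsilon$. For $|a|<1$, we deduce the exact asymptotics, constant included, of the optimal excess-distortion probability at every rate above the rate-distortion function, and of its complement at every positive rate below it. Random codebooks attain all these asymptotics.

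## I. Introduction

Let $M^\star(n,d,\epsilon)$ be the smallest number of codewords that reproduce $n$ source samples within distortion $d$ with probability at least $1-\epsilon$. For Gaussian autoregressive sources, its exponential growth rate is the rate-distortion function $\mathbb R(d)$, given by reverse waterfilling [4].

Refinements of this limit have followed two lines. The first keeps $\epsilon$ fixed. After the work on memoryless sources [5], [6], Tian and Kostina [1, Th. 1] proved that the Gauss–Markov source with $|a|<1$ satisfies
$$\log M^\star(n,d,\epsilon)=n\mathbb R(d)+\sqrt{n\mathbb V(d)}\,Q^{-1}(\epsilon)+o(\sqrt n),\tag{1}$$
where $\mathbb V(d)$ is the dispersion. They later treated $|a|>1$ [2]. Taşçı and Kostina [3] reduced the remainder to $O(\log n)$ for general Gaussian autoregressive sources. For memoryless sources, the remainder is known to be $\frac12\log n+O(1)$ in the discrete case [7] and in the Gaussian case (see [8] and the discussion in [7]).

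The second line lets $\epsilon$ vanish. Marton [9] and Ihara and Kubo [10] found the error exponents of discrete and Gaussian memoryless sources, and Tan [11] treated moderate deviations. These results give the leading term of $\log\epsilon$.

This paper gives one formula that covers both lines and is accurate to a factor $1+o(1)$:
$$M^\star(n,d,\epsilon)\sim C(\theta)\sqrt n\,\prod_{i=1}^n\max\Big(1,\frac{\sigma_i^2}{\theta}\Big)^{1/2},\qquad\text{where}\quad \mathbb P\Big[\sum_{i=1}^n\min(\sigma_i^2,\theta)G_i^2>nd\Big]=\epsilon .$$
The $\sigma_i^2$ are the eigenvalues of the source covariance, and the $G_i$ are i.i.d. standard normal. The formula holds uniformly as long as the rate stays in a compact subset of $(\log^+|a|,\infty)$. For $|a|<1$, it sharpens (1) and extends it to $|Q^{-1}(\epsilon)|\le c\sqrt n$. It also gives the optimal excess-distortion probability at a fixed rate above $\mathbb R(d)$ as an explicit constant times $n^{(s-1)/2}e^{-nE}$. To our knowledge, this constant was not known even for $a=0$.

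Section II defines the quantities involved, and Section III states the results and the tools. Sections IV and V prove the converse and achievability. The appendices prove the tools and the corollaries.

*Notation.* Logarithms are natural, and $\log^+=\max(\log,0)$. We write $\phi_t$ for the $\mathcal N(0,t)$ density, $Q$ for the standard normal tail, $\gamma_{\rm E}$ for Euler's constant, and $\overline F=\frac1\pi\int_0^\pi F(w)\,dw$. The letters $c,K$ denote positive constants that do not depend on $n$ and may change from line to line. For jointly Gaussian variables, $\mathbb E[\delta(T)F]$ means the density of $T$ at $0$ times $\mathbb E[F\mid T=0]$.

## II. Problem Formulation

### A. Operational definitions

Let $U_0=0$ and $U_i=aU_{i-1}+Z_i$, with $Z_i$ i.i.d. $\mathcal N(0,\sigma^2)$. Changing $U_i$ to $(-1)^iU_i$ if necessary, we assume $a\ge0$. A codebook $\mathcal C\subset\mathbb R^n$ has excess-distortion probability
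$$\epsilon(\mathcal C)=\mathbb P\big[\min_{y\in\mathcal C}|U^n-y|^2>nd\big].$$
Let $\epsilon^\star(n,d,M)$ be its infimum over $|\mathcal C|\le M$. Let $M^\star(n,d,\epsilon)$ be the least $|\mathcal C|$ with $\epsilon(\mathcal C)\le\epsilon$.

### B. Informational definitions

The covariance of $U^n$ is $\sigma^2(\mathsf A^\top\mathsf A)^{-1}$, where $\mathsf A$ has $1$ on the diagonal and $-a$ just below it. After a rotation, the source is a vector $X$ with independent coordinates $X_i\sim\mathcal N(0,\sigma_i^2)$. Put
$$S(w)=\frac{\sigma^2}{1+a^2-2a\cos w},\qquad \theta_{\min}=\frac{\sigma^2}{(1+a)^2},\qquad\theta_{\max}=\frac{\sigma^2}{(1-a)^2}\in(0,\infty].$$
The matrix $\mathsf A^\top\mathsf A$ differs in one entry from a tridiagonal Toeplitz matrix with eigenvalues $\sigma^2/S(i\pi/(n+1))$. Interlacing therefore gives, as in [1],
$$\sup_t\Big|\tfrac1n\#\{i:\sigma_i^2\le t\}-\overline{1\{S\le t\}}\Big|=O(1/n).\tag{2}$$

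For a water level $\theta\in(0,\theta_{\max})$, define
$$L_n(\theta)=\frac12\sum_{i=1}^n\log^+\frac{\sigma_i^2}{\theta},\qquad \epsilon_n(\theta)=\mathbb P\Big[\sum_{i=1}^n\min(\sigma_i^2,\theta)G_i^2>nd\Big].\tag{3}$$
Since $\det\mathsf A=1$, the ratio $L_n(\theta)/n$ tends to $\frac12\log(\sigma^2/\theta)+\frac12\overline{\log^+(\theta/S)}$. This limit decreases from $\infty$ to $\log^+a$ on $(0,\theta_{\max})$.

**Tilted waterfilling.** Define functions of frequency by
$$q=\min(1,S/\theta),\qquad\alpha=\min(1,\theta/S),\qquad b=1-\alpha,\qquad\Delta=\frac q{1+s-sq}.$$
The *tilt* $s=s(\theta)>-1$ is the root of
$$(1+s)\,\theta\,\overline\Delta=d.\tag{4}$$
The root is unique because the left side increases from $0$ to $\infty$. Set
$$E=\tfrac12\overline{s\Delta-\log(1+s\Delta)},\qquad V=\tfrac12\overline{\Delta^2}.$$
At the ordinary water level $\theta_d$, defined by $\overline{\min(S,\theta_d)}=d$, we have $s=0$ and $V=\mathbb V(d)$. Lower water levels have $s>0$.

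Replacing $S$ by $\sigma_i^2$, and frequency averages by averages over $i$, defines $q_i,\alpha_i,b_i,\Delta_i$ and $s_n$. We put
$$E_n(\theta)=\tfrac12\sum_i\big[s_n\Delta_i-\log(1+s_n\Delta_i)\big].$$

**The constant.** Let $k=\overline{1\{S>\theta\}}$ be the fraction of active frequencies, and let $\langle\cdot\rangle$ denote the average over them. Put
$$\beta=\langle b\rangle,\qquad v=\frac{2V}k-1,\qquad\kappa=\frac{(1+s)v}{1+v}.$$
Then $v\ge0$, with equality exactly when $\theta\le\theta_{\min}$. Let $\mathcal H$ be the Hilbert space of functions of $b$ with inner product $\langle fg\rangle$. We define two kinds of nonnegative forms on $\mathcal H$, and identify them with operators:
$$\mathsf N(f,g)=\langle(1-b^2)fg\rangle-\langle\alpha f\rangle\langle\alpha g\rangle,\qquad \mathsf K_t(f,g)=\langle fg\rangle-\langle f\rangle\langle g\rangle+t\langle bf\rangle\langle bg\rangle .$$
Let
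$$\lambda=\min\Big\{1,\ \inf_{f\ne0}\frac{\mathsf K_\kappa(f,f)}{\mathsf N(f,f)}\Big\},\qquad \Upsilon=\begin{cases}\kappa\beta^2/\lambda,&v>0,\\ \mathsf N(1,1),&v=0.\end{cases}$$
Here $\lambda>0$ if $v>0$, and $\lambda=0$ if $v=0$. Finally, let
$$C(\theta)=\sqrt{\pi k\Upsilon}\,\left[\Gamma(1+s)\sqrt{\frac{1+s}{1+s-s\lambda}}\right]^{1/s}.\tag{5}$$
At $s=0$ the last factor is read as its limit $e^{\lambda/2-\gamma_{\rm E}}$.

### C. Related work

Several ingredients below come from earlier work.

- The changes of measure follow [5] and Bahadur and Ranga Rao [12]. The joint control of tilted information and distortion in the converse is used by Tan [7] to obtain the term $\frac12\log n$. Lemma 1 adapts Stone's local limit theorem [13].
- Lemma 2 is a one-sided form of Šidák's inequality [14]. Centering as a substitute for symmetry goes back to Szarek and Werner [15] and is developed in [16], [17]. Centering by exponential tilts is Mulgund's device [18], and Lemma 2 is a close relative of the inequalities there. We include a short direct proof.
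- Hoehner and Kur [19] study whether random partial coverings are optimal. The idea that stability under small random perturbations forces Poisson statistics appears in the work of Ruzmaikina and Aizenman [20].

## III. Main Results

### A. Exact asymptotics

**Theorem 1.** *Fix $a\ge0$, $\sigma^2>0$ and $d>0$. The function $C$ is continuous, and uniformly for $\theta$ in compact subsets of $(0,\theta_{\max})$,*
$$M^\star\big(n,d,\epsilon_n(\theta)\big)=(1+o(1))\,C(\theta)\,\sqrt n\,e^{L_n(\theta)}.\tag{6}$$

The functions $\epsilon_n$ are continuous and monotone, and $M^\star$ is monotone in $\epsilon$. So (6) covers every sequence of probabilities for which the rate stays in a compact subset of $(\log^+a,\infty)$. We derive it from the following statement.

**Theorem 2.** *Let $\theta_n\to\theta\in(0,\theta_{\max})$ and $M_n/(\sqrt n\,e^{L_n(\theta_n)})\to\mu\in(0,\infty)$. Then*
$$\epsilon^\star(n,d,M_n)=\epsilon_n(\theta_n)+\frac{e^{-E_n(\theta_n)}}{\sqrt{2\pi nV}}\left(\frac{(C(\theta)/\mu)^s-1}{s}+o(1)\right),\tag{7}$$
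*where $s$ and $V$ are evaluated at $\theta$, and the fraction is $\log(C(\theta)/\mu)$ if $s=0$. The right side is attained on average by a codebook with i.i.d. codewords.*

*Proof of Theorem 1.* The fraction in (7) has the sign of $C(\theta)-\mu$. Hence $M^\star(n,d,\epsilon_n(\theta_n))/(\sqrt n\,e^{L_n(\theta_n)})\to C(\theta)$ for every sequence $\theta_n\to\theta$. Convergence along all convergent sequences implies that the limit is continuous and that the convergence is locally uniform. ∎

The next two corollaries involve only the spectrum. They are proved in Appendix D.

**Corollary 1 (fixed rate).** *Let $0\le a<1$, $d>0$, $R>0$ and $R\ne\mathbb R(d)$. Choose $\theta$ so that $\frac12\overline{\log^+(S/\theta)}=R$, and put*
$$F=-\tfrac12\log(1+s\Delta)-\tfrac s2\log^+\frac S\theta,\qquad \mathcal B=\frac1\pi\int_0^\pi\frac{F(w)(1-a\cos w)}{1+a^2-2a\cos w}\,dw-\frac{F(0)+F(\pi)}2 .$$
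*Then $\epsilon^\star(n,d,\lceil e^{nR}\rceil)$ if $R>\mathbb R(d)$, and $1-\epsilon^\star(n,d,\lceil e^{nR}\rceil)$ if $R<\mathbb R(d)$, equals*
$$(1+o(1))\,\frac{C(\theta)^se^{-\mathcal B}}{|s|\sqrt{2\pi V}}\;n^{(s-1)/2}e^{-nE}.$$

**Corollary 2 (Gaussian approximation).** *Let $0\le a<1$ and $0<d<\sigma^2/(1-a^2)$. There is $c>0$ such that, uniformly over $\epsilon$ with $z=Q^{-1}(\epsilon)\in[-c\sqrt n,c\sqrt n]$,*
$$\log M^\star(n,d,\epsilon)=n\mathbb R(d)+\sqrt{n\mathbb V(d)}\,z+\tfrac12\log n+O(1+z^2).$$

*Remark 1.* If $\theta<\theta_{\min}$, then $\epsilon_n(\theta)=\mathbb P[\chi_n^2>nd/\theta]$, and $e^{L_n(\theta)}=(\sigma^2/\theta)^{n/2}$ is exactly the volumetric lower bound of [1, Th. 8]. With $x=\theta/\sigma^2$ and $s=d/\theta-1$,
$$C(\theta)=\sqrt{2\pi x\,[\,1+a^2-x(1+3a^2+a^4)\,]}\;\Gamma(1+s)^{1/s}.$$
In this range the code size depends on the memory only through the constant.

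*Remark 2.* For $a\neq 0$, the proofs of Theorems 1 and 2 use only that the eigenvalue distribution converges weakly to an atomless law on $(0,\infty)$. They apply to any sequence of nondegenerate Gaussian vectors with that property, with frequency averages replaced by averages under that law.

### B. Preliminary: changes of measure

Fix $\theta_n$ and $M=M_n$ as in Theorem 2, and evaluate all finite-$n$ quantities at $\theta_n$. By (2), $s_n\to s$. Put
$$\nu=\sqrt{kn/2},\qquad m=\mu\sqrt{2/k},\qquad\text{so that}\quad Me^{-L_n}/\nu\to m .$$

Divide the source and the codewords by $\sqrt{(1+s_n)\theta_n}$. The source law becomes $P_X=\prod_i\mathcal N\big(0,q_i/((1+s_n)\alpha_i)\big)$, and the distortion balls have squared radius $r^2=\sum_i\Delta_i$. Define
$$J(x)=\tfrac12\sum_i(\alpha_ix_i^2-\Delta_i),\qquad D(x,y)=\tfrac12(|x-y|^2-r^2),\qquad\Pi(y)=\tfrac12\sum_i(1-\Delta_i)y_i^2\ge0 .$$
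A codeword $y$ covers $x$ exactly when $D(x,y)\le0$. Also $P_X[J>0]=\epsilon_n(\theta_n)$.

For $t>0$, introduce the product laws
$$\tilde P=\prod\mathcal N(0,\tfrac{\Delta_i}{\alpha_i}),\quad P_{X|y}=\prod\mathcal N(\Delta_iy_i,\Delta_i),\quad P^t_Y=\prod\mathcal N(0,\tfrac{tb_i}{\alpha_i}),\quad P^t_{Y|x}=\prod\mathcal N(b_ix_i,tb_i).$$
Each coordinate has $\Delta_i=1$ or $\alpha_i=1$. Completing the square in each case gives
$$dP_X=e^{-E_n-s_nJ}\,d\tilde P,\tag{8}$$
$$d\tilde P=e^{-L_n-\Pi(y)}\,e^{D-J}\,dP_{X|y},\tag{9}$$
$$dP^t_Y=e^{-L_n}\,e^{(D-J)/t}\,dP^t_{Y|x}.\tag{10}$$
We write $\tilde{\mathbb E}$ and $\mathbb E_y$ for expectations under $\tilde P$ and $P_{X|y}$. If $\mathcal U$ is the set left uncovered by $\mathcal C$, then (8) gives
$$\mathcal D_n(\mathcal C):=\sqrt{2\pi nV}\,e^{E_n}\big(\epsilon(\mathcal C)-\epsilon_n\big)=\sqrt{2\pi nV}\;\tilde{\mathbb E}\big[e^{-s_nJ}(1_{\mathcal U}-1\{J>0\})\big].\tag{11}$$
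Theorem 2 identifies the limit of $\inf_{\mathcal C}\mathcal D_n(\mathcal C)$.

Let $\mathcal A_n=\{i:\Delta_i\ge1-n^{-1/4}\}$. This set contains all coordinates with $b_i>0$, and only $o(n)$ others. For $f$ continuous on $[0,1]$, put
$$\xi_n(f)=\frac1{2\nu}\sum_{i\in\mathcal A_n}f(b_i)(\alpha_ix_i^2-\Delta_i).$$
Finally, fix $b_0>0$ so small that $I=\{i:b_0\le b_i\le1-b_0\}$ satisfies $|I|\ge cn$ for large $n$.

### C. Technical tools

The first tool is a local limit theorem. For $z\in\mathbb R^p$, let $\varpi(z)=\prod_l(1+z_l^2)^{-1}$.

**Lemma 1.** *Let $T_n=(T_n',T_n'')\in\mathbb R^p\times\mathbb R^{p'}$ have the form*
$$T_n=\mathbf m_n+n^{-1/2}\sum_{i=1}^n\big[\mathbf a_{n,i}(G_i^2-1)+\mathbf b_{n,i}G_i\big],$$
*with $|\mathbf a_{n,i}|\le K$ and $\mathrm{Cov}(T'_n)\succeq c\,\mathsf I$.*

*(a) The quantity $\nu^p\,\mathbb E\varpi(\nu T'_n)$ is bounded by a constant depending only on $c,K,k,p$.*

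*Suppose also that $\mathrm{Cov}(T_n)\to\Sigma$. Let $\psi(z,w)$ satisfy $|\psi|\le K\varpi(z)$ and be continuous wherever $z$ is outside a fixed null set.*

*(b) If $\mathbf m_n\to\mathbf m$ and $T\sim\mathcal N(\mathbf m,\Sigma)$, then $\nu^p\,\mathbb E\psi(\nu T'_n,T''_n)\to\mathbb E\big[\delta(T')\int\psi(z,T'')\,dz\big]$.*

*(c) If $|\mathbf m_n|\to\infty$ and $\psi$ vanishes for large $|w|$, then $\nu^p\,\mathbb E\psi(\nu T'_n,T''_n)\to0$.*

The second tool says that unlikely half-spaces cover essentially no more than independent events would.

**Lemma 2.** *For every $\eta>0$ there is $p_0>0$ with the following property. In any dimension, if finitely many closed half-spaces have standard Gaussian measures $p_j\le p_0$, then the complement of their union has measure at least $\exp(-(1+\eta)\sum_jp_j)$.*

The third tool solves the optimization problem that remains in the limit. Let $\mathcal Y,\omega,\omega'$ be independent centered Gaussian processes on $\mathcal H$, each with covariance $\langle fg\rangle$. Let $\zeta\sim\mathcal N(0,v)$ be independent of them. Put
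$$\xi(f)=\mathcal Y(bf)+\omega(\alpha f)+\omega'\big(\sqrt{2\alpha b}\,f\big),\qquad W(f)=\xi(f)-\langle\alpha f\rangle\,\xi(1).$$
The processes $\xi,\mathcal Y,\omega$ model the energy fluctuations of the source, the codeword and the reproduction error. The variable $\zeta$ accounts for the inactive coordinates. The covariance of $\xi$ is again $\langle fg\rangle$.

Let $\mathbb P^\circ$ and $\mathbb E^\circ$ refer to conditioning on $\xi(1)+\zeta=0$. Under $\tilde P$, the covariances of $J/\nu$ and $\xi_n$ converge to those of $\xi(1)+\zeta$ and $\xi$. Note also that $\nu/\phi_{1+v}(0)=\sqrt{2\pi nV}$. So Lemma 1(b) gives, for $\psi$ as there and depending on finitely many coordinates of $\xi_n$,
$$\sqrt{2\pi nV}\;\tilde{\mathbb E}\,\psi(J,\xi_n)\to\mathbb E^\circ\!\int\psi(j,\xi)\,dj.\tag{12}$$

If $\lambda<1$, there is a continuous function $\ell$ with $\mathsf K_\kappa\ell=\lambda\mathsf N\ell$ and $\mathsf N(\ell,\ell)=1$ (Appendix C). If $\lambda=1$, put $\ell=0$. Define
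$$\Psi(W)=\begin{cases}\phi_{\kappa\beta^2}(W(1))\;\phi_1(W(\ell))\big/\phi_\lambda(W(\ell)),&v>0,\\ (2\pi\Upsilon)^{-1/2},&v=0.\end{cases}$$

**Lemma 3.** *(a) The following integral converges absolutely, and*
$$\mathcal T(m):=\mathbb E^\circ\!\int e^{-sj}\big[\exp(-m\Psi e^{-j})-1\{j>0\}\big]dj=\frac{(C(\theta)/\mu)^s-1}s .$$

*(b) Let $W'$ be Gaussian with covariance $\mathsf N$ and any mean. Let $\zeta'\sim\mathcal N(0,v/(1+v))$ be independent of $W'$. Then*
$$\mathbb E\big[\delta(W'(1)-\beta\zeta')\,\Psi(W')^{-1-s}\big]\le\mathbb E^\circ\Psi^{-s}.$$

*(c) There are bounded continuous functions $h_l\ge0$, each of finitely many variables $\mathcal Y(g)$ with $g$ continuous, such that $\mathbb Eh_l\le1$ and*
$$\tilde h_l:=\mathbb E\big[h_l\,\delta(\omega(1)-\xi(1))\,\big|\,\xi\big]\to\Psi\quad\text{in }\mathbb P^\circ\text{-probability}.$$

Lemmas 1–3 are proved in Appendices A–C.

## IV. Converse

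We show that $\liminf_n\inf_{|\mathcal C|\le M}\mathcal D_n(\mathcal C)\ge\mathcal T(m)$.

Let $\Xi$ be the vector of the statistics $\xi_n(f)$ for $f\in\{1,\ell,\alpha,\alpha\ell,\alpha\ell^2\}$. Put $W_n(f)=\xi_n(f)-\langle\alpha f\rangle\xi_n(1)$, and define
$$\rho=m\Psi(W_n)e^{-J},\qquad w=e^{-sJ-\rho},\qquad\mathcal W_{A,B}=\{|J|\le A,\ |\Xi|\le B\}.$$
Both $\rho$ and $w$ are positive continuous functions of $(J,\Xi)$. The quantity $\rho(x)$ is the mean number of codewords that cover $x$ in the optimal ensemble.

### A. The weight of one ball

**Lemma 4.** *For fixed $A,B,\eta>0$,*
$$\limsup_n\,\sup_y\sqrt{2\pi nV}\,M\;\tilde{\mathbb E}\big[w;\ \mathcal W_{A,B},\ D(X,y)\le\eta\big]\le e^\eta\,\Gamma(1+s)\,m^{-s}\,\mathbb E^\circ\Psi^{-s},\tag{13}$$
$$\limsup_n\,\sup_y\sqrt{2\pi nV}\,M\;\tilde{\mathbb E}\big[e^{-s_nJ};\ J>A,\ D(X,y)\le0\big]\le Ke^{-cA},\tag{14}$$
*where $c$ and $K$ do not depend on $A$.*

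*Proof.* Under $P_{X|y}$, write $X_i=\Delta_iy_i+\sqrt{\Delta_i}G_i$. Then
$$\begin{aligned}\alpha_iX_i^2-\Delta_i&=\alpha_i\Delta_i(G_i^2-1)+2\alpha_i\Delta_i^{3/2}y_iG_i+(\alpha_i\Delta_i^2y_i^2-b_i),\\ (X_i-y_i)^2-\Delta_i&=\Delta_i(G_i^2-1)-2\sqrt{\Delta_i}(1-\Delta_i)y_iG_i+(1-\Delta_i)^2y_i^2 .\end{aligned}\tag{15}$$

We first check that $\mathrm{Cov}(J,D)\succeq cn\,\mathsf I$ for every $y$ that contributes. If $a>0$, the quadratic terms alone suffice, because $\alpha$ is not constant on the active frequencies. If $a=0$, all $\alpha_i$ are equal and bounded away from $1$, and $r^2=n$. A ball that meets $\{J\ge-A\}$ then has $|y|\ge c\sqrt n$. The variables $D$ and $J-\alpha_1D=\alpha_1\sum_i y_iG_i+\text{const}$ are uncorrelated, and both have variance at least $cn$.

We have $\sqrt{2\pi nV}\,M\sim m\nu^2e^{L_n}/\phi_{1+v}(0)$. After the change of measure (9), the integrand in (14) is at most $Ke^{-cA}\varpi(J,D)$. So Lemma 1(a) gives (14).

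For (13), take any sequence $y=y_n$, and pass to subsequences as needed. By (9), we must bound
$$\nu^2e^{-\Pi(y)}\,\mathbb E_y\big[e^{-(1+s)J-\rho}\,e^D;\ \mathcal W_{A,B},\ D\le\eta\big].\tag{16}$$
If $\Pi(y)\to\infty$, this tends to $0$ by Lemma 1(a). So assume that $\Pi(y)$ is bounded. Then
$$\sum_i(1-\Delta_i)^2y_i^2=O(1),\qquad\sum_{i\notin\mathcal A_n}y_i^2=O(n^{1/4}).$$
We may also assume that the ball meets $\mathcal W_{A,B}$, which gives $\sum_i\alpha_iy_i^2=O(n)$.

Let $\omega_n$ and $\zeta_n$ be the sums of $\Delta_i(G_i^2-1)/(2\nu)$ over $\mathcal A_n$ and over its complement. By (15), up to terms that vanish in $L^2$,
$$J/\nu=\xi_n(1)+\zeta_n,\qquad D/\nu=\omega_n+\zeta_n.$$
Here $\zeta_n$ is independent of $(\xi_n,\omega_n)$. Moreover $\mathrm{Var}\,\zeta_n\to v$, $\mathrm{Var}\,\omega_n\to1$ and $\mathrm{Cov}(\omega_n,\xi_n(f))\to\langle\alpha f\rangle$. Finally,
$$\mathrm{Cov}(\xi_n(f),\xi_n(g))=\langle(1-b^2)fg\rangle+\tfrac2\nu\,\mathbb E_y\xi_n(\alpha fg)+o(1).\tag{17}$$
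All these covariances are bounded, so we may assume that they converge.

Bound the indicator of $|\Xi|\le B$ by a continuous, compactly supported function of $\Xi$ with values in $[0,1]$. If $|\mathbb E_y\Xi|\to\infty$, then (16) tends to $0$ by Lemma 1(c). Otherwise we may assume that $\mathbb E_y\Xi$ converges. The middle term of (17) then vanishes in the limit for $f,g\in\{1,\ell\}$.

Let $(\hat\xi,\hat\omega,\hat\zeta)$ be the Gaussian limit of $(\xi_n,\omega_n,\zeta_n)$. On the span of $1$ and $\ell$, the process $W'(f)=\hat\xi(f)-\langle\alpha f\rangle\hat\omega$ has covariance $\mathsf N$ and is independent of $(\hat\omega,\hat\zeta)$. The conditions $\hat\xi(1)+\hat\zeta=\hat\omega+\hat\zeta=0$ are equivalent, with unit Jacobian, to
$$W'(1)-\beta\hat\omega=\hat\omega+\hat\zeta=0.$$
Under these conditions, $W'$ coincides with the limit of $W_n$. Given $\hat\omega+\hat\zeta=0$, the variable $\hat\omega$ is $\mathcal N(0,v/(1+v))$.

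Apply Lemma 1(b), and then drop the cutoffs on $J$ and $\Xi$. For $x>0$,
$$\int e^{-(1+s)j}\exp(-xe^{-j})\,dj=\Gamma(1+s)\,x^{-1-s}.\tag{18}$$
So the upper limit of (16) is at most
$$e^\eta\,\Gamma(1+s)\,m^{-1-s}\,\phi_{1+v}(0)\,\mathbb E\big[\delta(W'(1)-\beta\zeta')\Psi(W')^{-1-s}\big].$$
Lemma 3(b) now gives (13). ∎

### B. The overlap of the balls

**Lemma 5.** *For fixed $A,B,\eta>0$, uniformly over codebooks with $|\mathcal C|\le M$,*
$$\tilde{\mathbb E}\big[e^{-sJ};\ \mathcal U,\ |J|\le A\big]\ge\tilde{\mathbb E}\big[w(1+\rho);\mathcal W_{A,B}\big]-(1+\eta)^2\sum_{y\in\mathcal C}\tilde{\mathbb E}\big[w;\mathcal W_{A,B+1},D(X,y)\le2\eta\big]-o(n^{-1/2}).$$

*Proof.* We perturb the source slightly within a level set of $J$. On the scale of the perturbation the balls look like half-spaces, so Lemma 2 applies.

*Step 1: the perturbation.* Let $\Lambda=\log^2n$ and $\tau^2=\Lambda/n$. For $X\sim\tilde P$, the vector $u=(\sqrt{\alpha_i}X_i)_{i\in I}$ is standard Gaussian. Given $X$, let $\Omega$ be standard Gaussian in the hyperplane $u^\perp\subset\mathbb R^I$, and put $\bar\Omega_i=\Omega_i/\sqrt{\alpha_i}$. Define $X'$ to agree with $X$ outside $I$, and
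$$X'_I=\gamma\,(X_I+\tau\bar\Omega),\qquad\gamma=(1+\tau^2|\Omega|^2/|u|^2)^{-1/2}.$$
The vector $\gamma(u+\tau\Omega)$ has the same norm as $u$ and a rotation invariant law. Hence $X'\sim\tilde P$ and $J(X')=J(X)$.

Put $\Theta=\sum_{i\in I}1/\alpha_i$, so that $\Theta\ge|I|/(1-b_0)$. Call $X$ *regular* if $|u|^2$ and $|X_I|^2$ are within $n^{3/4}$ of $|I|$ and $\Theta$, respectively. Call $\Omega$ *regular* if the same holds for $|\Omega|^2$ and $|\bar\Omega|^2$, and if $|\sum_If(b_i)u_i\Omega_i|\le n^{3/4}$ for each $f$ used in $\Xi$. By Bernstein's inequality, $X$ is irregular with probability at most $e^{-c\sqrt n}$. The same bound holds for $\Omega$ given any regular $X$.

Suppose that both are regular. Then $\gamma=1-\tau^2/2+O(\tau^2n^{-1/4})$ and $\Xi(X')=\Xi(X)+o(1)$. Codewords with $|y_I|>K\sqrt n$ cannot cover $X'$ if $K$ is large, and we discard them. For the remaining codewords,
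$$D(X',y)-D(X,y)=\tfrac12(\gamma^2-1)|X_I|^2+\tfrac12\gamma^2\tau^2|\bar\Omega|^2+(1-\gamma)\langle X_I,y_I\rangle+\gamma\tau\langle\gamma X_I-y_I,\bar\Omega\rangle,$$
where $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The first two terms cancel up to $O(\Lambda n^{-1/4})$, and $\tau^3n\to0$. So, uniformly in $y$,
$$D(X',y)=\hat D_y+o(1),\qquad\hat D_y=\mu_y+\tau\langle X_I-y_I,\bar\Omega\rangle,\qquad\mu_y=D(X,y)+\tfrac{\tau^2}2\langle X_I,y_I\rangle.\tag{19}$$
Given a regular $X$, the variable $\hat D_y$ is Gaussian with variance at most $K\Lambda$. Also $|\mu_y-D(X,y)|\le K\Lambda$.

*Step 2: every half-space is unlikely.* Call $X$ *good* if it is regular, lies in $\mathcal W_{A,B}$, and has $\mu_y>\Lambda^{2/3}$ for every remaining codeword. Fix $y$, and consider a regular $X\in\mathcal W_{A,B}$ with $\mu_y\le\Lambda^{2/3}$. Let $c_1>0$ be small.

- If $\langle X_I,y_I\rangle\ge c_1n$, then $D(X,y)\le-c\Lambda$.
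- Otherwise $D(X,y)\le K\Lambda$, and $|X_I-y_I|^2\ge|X_I|^2-2c_1n\ge(1+b_0/2)|I|$. The latter event has $P_{X|y}$-probability at most $e^{-cn}$, since $X_I-y_I$ is standard Gaussian under that law.

By (9), such $X$ have $\tilde P$-probability at most $Ke^{-L_n-c\Lambda}$. Since $Me^{-L_n}=O(\sqrt n)$, summing over $y$ shows that the points of $\mathcal W_{A,B}$ that are not good have probability $o(n^{-1/2})$.

*Step 3: the half-space bound.* For good $X$, the probabilities $p_y=\mathbb P[\hat D_y\le\eta\mid X]$ are all at most $Q(c\Lambda^{1/6})$, which tends to $0$. If $\Omega$ is regular and every $\hat D_y>\eta$, then $X'\in\mathcal U$ by (19). Lemma 2 and the tangent inequality $e^{-z}\ge e^{-\rho}(1+\rho-z)$ give
$$\mathbb P[X'\in\mathcal U\mid X]\ge e^{-\rho(X)}\Big(1+\rho(X)-(1+\eta)\sum_yp_y\Big)-e^{-c\sqrt n}.\tag{20}$$

*Step 4: returning to balls.* Split $p_y$ according to whether $\Omega$ is regular. If it is regular and $\hat D_y\le\eta$, then for large $n$,
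$$X'\in\mathcal W_{A,B+1},\qquad D(X',y)\le2\eta,\qquad w(X)\le(1+\eta)w(X').$$
For the irregular part, $\hat D_y\le\eta$ implies $D(X,y)\le K\Lambda-\tau\langle X_I-y_I,\bar\Omega\rangle$. By the Cauchy–Schwarz inequality,
$$e^{D(X,y)}\,\mathbb P[\hat D_y\le\eta,\ \Omega\text{ irregular}\mid X]\le e^{K\Lambda-c\sqrt n}.$$
By (9), these parts contribute $o(n^{-1/2})$ in total.

Multiply (20) by $e^{-sJ(X)}$ and average over good $X$. Since $X'\sim\tilde P$ and $J(X')=J(X)$, the lemma follows. ∎

### C. Converse proof

Split the expectation in (11) into three parts.

- On $J<-A$, the integrand is nonnegative.
- On $J>A$, it is at least $-e^{-s_nJ}\sum_y1\{D(X,y)\le0\}$, which is controlled by (14).
- On $|J|\le A$, replacing $s_n$ by $s$ costs $o(1)$ by (12). We then apply Lemma 5, (12) and (13).

Let $n\to\infty$, then $B\to\infty$, then $\eta\to0$. Writing $\rho=m\Psi e^{-j}$, we obtain
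$$\liminf_n\inf_{\mathcal C}\mathcal D_n\ge\mathbb E^\circ\!\int_{-A}^Ae^{-sj}\big[e^{-\rho}-1\{j>0\}+\rho e^{-\rho}\big]dj-\Gamma(1+s)m^{-s}\,\mathbb E^\circ\Psi^{-s}-Ke^{-cA}.$$
As $A\to\infty$, the contribution of $\rho e^{-\rho}$ tends to $\Gamma(1+s)m^{-s}\mathbb E^\circ\Psi^{-s}$ by (18), and it cancels the second term. What remains is $\mathcal T(m)$. ∎

## V. Achievability

Draw $M$ codewords independently from a law that dominates a measure $P_Y$ of mass at most $1$. As in [5], the probability that $x$ is uncovered is at most
$$\exp\big(-M\,P_Y[D(x,\cdot)\le0]\big).\tag{21}$$
Our $P_Y$ has two components. The main one is tuned to the sequences near the ellipsoid $\{J=0\}$. The auxiliary one covers the interior, which is needed because the target probability may be exponentially small.

### A. Covering the interior

Put
$$t(x)=\frac{r^2-\sum_i\alpha_i^2x_i^2}{\sum_ib_i},\qquad Y_n=\sqrt n\,(t(X)-1).$$
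Under $P^t_{Y|x}$, the mean of $D$ is $\frac12(t-t(x))\sum_ib_i$. If $J(x)\le0$, then for a suitable constant $t_+$,
$$\frac{\sum_i\alpha_ib_ix_i^2}{\sum_ib_i}\le t(x)\le t_+-1.$$
The lower bound gives
$$P_X[J\le0,\ t(X)<t_-]\le\mathbb P\Big[\sum_{i\in I}G_i^2\le Kt_-n\Big].$$
Since $E_n=O(n)$, the Chernoff bound lets us fix $t_->0$ so small that this probability is at most $e^{-E_n-n}$. Such sequences contribute $o(1)$ to (11). Define the measure
$$P^{\rm aux}_Y=\int_{t_-}^{t_+}P^t_Y\,\frac{\sqrt n\,dt}{\pi(1+n(t-1)^2)},$$
whose mass is at most $1$.

**Lemma 6.** *For each $\eta>0$ there is $K_\eta$ such that, for all $A>0$,*
$$\limsup_n\sqrt n\;\tilde{\mathbb E}\Big[e^{-s_nJ}\exp\big(-\eta MP^{\rm aux}_Y[D(X,\cdot)\le0]\big);\ J<-A,\ t(X)\ge t_-\Big]\le K_\eta e^{-A}.$$

*Proof.* Let $J(x)\le0$, $t(x)\ge t_-$ and $0\le t-t(x)\le n^{-1/2}$. Under $P^t_{Y|x}$, the mean of $D/\nu$ is bounded. The variance of $D$ is $\sum_i(t^2b_i^2/2+tb_i\alpha_i^2x_i^2)$, which lies between $cn$ and $Kn$. Lemma 1(b), applied along subsequences, gives $P^t_{Y|x}[-1\le D\le0]\ge c/\nu$ uniformly in $x$ and $t$. By (10),
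$$M\,P^{\rm aux}_Y[D(x,\cdot)\le0]\ge\frac{c\,e^{|J|/t_+}}{1+Y_n^2}.$$
Use $e^{-z}\le p!\,z^{-p}$ with an integer $p\ge t_+(|s|+3)$. The integrand in the lemma is then at most $K_\eta e^{-A}(1+Y_n^2)^pe^{-|J|}$.

Under $\tilde P$, the variable $Y_n$ has the form $n^{-1/2}\sum_i c_i(G_i^2-1)$ with bounded $c_i$. Split the coordinates into two groups that each contain about half of $I$, and write $Y_n=Y'+Y''$ and $J=J'+J''$ accordingly. By independence and Lemma 1(a),
$$\tilde{\mathbb E}\big[(1+|Y'|^{2p})e^{-|J|}\big]\le\tilde{\mathbb E}\big[1+|Y'|^{2p}\big]\,\sup_z\tilde{\mathbb E}\,e^{-|J''+z|}\le K/\sqrt n .$$
The same bound holds for $Y''$, and the lemma follows. ∎

### B. Covering the boundary

Let $h$ be one of the functions in Lemma 3(c). Evaluate it at the codeword statistics
$$\mathcal Y_n(g)=\frac1{2\nu}\sum_{i:\,b_i>0}g(b_i)\Big(\frac{\alpha_iy_i^2}{b_i}-1\Big).$$
Under $P^1_Y$ these converge in law to $\mathcal Y(g)$. Hence $\int h\,dP_Y^1\to\mathbb Eh\le1$.

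Under $P^1_{Y|x}$, write $Y_i=b_ix_i+\sqrt{b_i}G_i$. For $b_i>0$,
$$\begin{aligned}\alpha_iY_i^2/b_i-1&=\alpha_i(G_i^2-1)+2\alpha_i\sqrt{b_i}\,x_iG_i+b_i(\alpha_ix_i^2-1),\\ (x_i-Y_i)^2-\alpha_ix_i^2&=b_i(G_i^2-1)-2\alpha_i\sqrt{b_i}\,x_iG_i-b_i(\alpha_ix_i^2-1).\end{aligned}$$
So $\mathcal Y_n(g)$ has mean $\xi_n(bg)$, and $(D-J)/\nu$ has mean $-\xi_n(b)$.

The covariances depend on $x$ only through terms $\xi_n(\alpha bf)/\nu$, where $f$ is a product of at most two of the functions $g$. Collect all the statistics of $x$ just mentioned in a vector $\Xi'$. Uniformly for bounded $\Xi'$,
$$\mathrm{Cov}(\mathcal Y_n(g),\mathcal Y_n(g'))\to\langle(1-b^2)gg'\rangle,\quad\mathrm{Cov}(\mathcal Y_n(g),D/\nu)\to-\langle\alpha bg\rangle,\quad\mathrm{Var}(D/\nu)\to\langle1-\alpha^2\rangle>0.$$
These means and covariances are those of $(\mathcal Y,\ \omega(1)-\xi(1))$ given $\xi$. By (10) and Lemma 1(b), uniformly for bounded $J(x)$ and $\Xi'(x)$,
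$$M\int h\,1\{D(x,y)\le0\}\,dP^1_Y(y)=m\,e^{-J(x)}\,\tilde h(\xi_n)+o(1).\tag{22}$$
Here $\tilde h$ is a bounded continuous function of $\Xi'$.

### C. Achievability proof

For small $\eta>0$, take
$$P_Y=(1-2\eta)\,h\,P^1_Y+\eta\,P_Y^{\rm aux},$$
whose mass is at most $1$ for large $n$. Average (11) over the codebook, using (21).

- On $J>A$, the integrand is at most $0$.
- On $J<-A$, we use Lemma 6 and the choice of $t_-$.
- On $|J|\le A$, we use (22), multiplied by a continuous compactly supported cutoff in $\Xi'$. We apply (12) and then let the cutoff increase to $1$.

This gives
$$\limsup_n\mathbb E\,\mathcal D_n\le\mathbb E^\circ\!\int_{-A}^Ae^{-sj}\big[\exp(-(1-2\eta)m\tilde he^{-j})-1\{j>0\}\big]dj+K_\eta e^{-A}.$$
The integrand is bounded, and $K_\eta$ does not depend on $h$. Let $h$ run through the sequence of Lemma 3(c), and then let $A\to\infty$. The right side tends to $\mathcal T((1-2\eta)m)$, which tends to $\mathcal T(m)$ as $\eta\to0$. A diagonal choice of $h$ and $\eta$ gives a single sequence of ensembles.

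Together with Section IV and Lemma 3(a), this proves Theorem 2. ∎

## VI. Conclusion

We have determined the minimum code size of the Gauss–Markov source up to a factor $1+o(1)$ at all rates in $(\log^+|a|,\infty)$. The formula is uniform across the central, moderate and large deviations regimes.

Three questions remain open here. We give no rate for the $o(1)$ term. The result is not uniform as the rate approaches $\log^+|a|$. It is also not uniform as the rate tends to infinity, where $\epsilon$ is superexponentially small and the problem approaches that of complete coverings.

## Appendix A. Proof of Lemma 1

For real $x,y$, the characteristic function of $x(G^2-1)+yG$ at $1$ has logarithm
$$-\mathrm ix-\tfrac12\log(1-2\mathrm ix)-\frac{y^2}{2(1-2\mathrm ix)} .$$
For small $x$, this equals $-(x^2+y^2/2)(1+O(x))$. For bounded $x$, its real part is at most $-c(2x^2+y^2)$.

Let $\varphi_n$ be the characteristic function of $T_n$. It follows that, for fixed $t''$ and $|u|\le K\nu$,
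$$|\varphi_n(u,t'')|\le K'e^{-c|u|^2}.$$
For $t''=0$ this needs only the hypotheses of (a). If $\mathrm{Cov}(T_n)\to\Sigma$, the characteristic function of $T_n-\mathbf m_n$ also converges pointwise to that of $\mathcal N(0,\Sigma)$.

Put
$$\chi(z)=\prod_l\Big[\frac{\sin^2z_l}{z_l^2}+\frac{\cos^2z_l}{(z_l+\pi/2)^2}\Big].$$
Then $\chi\ge c\varpi$. Moreover $\chi(z)=\int e^{\mathrm i\langle t,z\rangle}\hat\chi(t)\,dt$ with $\hat\chi$ continuous and compactly supported. The finite measure $\nu^p\chi(z)\,\mathbb P[\nu T'_n\in dz,\,T''_n\in dw]$ has Fourier transform
$$(t',t'')\mapsto\int\hat\chi(u/\nu-t')\,\varphi_n(u,t'')\,du .$$
Its value at $0$ is bounded, which proves (a).

In case (b), dominated convergence shows that the transform converges to that of $\chi(z)\,dz\;\mathbb E[\delta(T')1\{T''\in dw\}]$. Lévy's continuity theorem gives weak convergence. We apply it to $\psi/\chi$, which is bounded and almost everywhere continuous.

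In case (c), pass to a subsequence. If the mean of $T'_n$ diverges, the total mass tends to $0$ by the Riemann–Lebesgue lemma. If it converges, the measures with $T''_n$ recentered are tight by (b). Since the mean of $T''_n$ then diverges, the mass of each bounded set of $w$ tends to $0$. ∎

## Appendix B. Proof of Lemma 2

**One dimension.** Let $W$ have mean zero and density proportional to $g\phi_1$, with $g$ log-concave. We claim that for $u\ge u_0(\eta)$ and all real $t$,
$$\mathbb E[e^{tW};W<u]\ge e^{-(1+\eta)Q(u)}.\tag{23}$$

By Caffarelli's contraction theorem [21], $W$ has the law of $T(G)$ for an increasing $1$-Lipschitz function $T$. If $\mathbb P[W\ge u]=0$, then (23) follows from Jensen's inequality. Otherwise choose $z$ with $T(z)=u$, and put $p=Q(z)=\mathbb P[W\ge u]$.

Since $T(x)\ge u-(z-x)_+$ and $\mathbb EW=0$, we have $u\le z+\mathbb E(G-z)_+$. So $z\to\infty$ as $u\to\infty$, and $u-z\le\phi_1(z)$ for large $u$. Hence $Q(z)-Q(u)\le\phi_1(z)^2=o(p)$, which gives $p\le(1+o(1))Q(u)$. The Lipschitz property also gives
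$$m_1:=\mathbb E[W;W\ge u]\le(u+1)p,\qquad m_2:=\mathbb E[W^2;0\le W<u]\ge(u-1)^2\big(Q(z-1)-Q(z)\big).$$
Therefore $m_1^2/m_2=o(p)$.

Now use $e^x\ge1+x+x_+^2/2$. For $t\le0$, the left side of (23) is at least $1-p$. For $t>0$, it is at least
$$1-p-tm_1+\tfrac12t^2m_2\ge1-p-\frac{m_1^2}{2m_2}=1-p-o(p).$$
All these estimates are uniform in $g$, so (23) follows.

**Induction.** Let $Z$ be standard Gaussian. For an open convex set $\mathcal K$ containing $0$, put
$$\mathcal L(\mathcal K)=\inf_t\mathbb E\big[e^{\langle t,Z\rangle};Z\in\mathcal K\big].$$
Then $\mathcal L(\mathcal K)\le\mathbb P[Z\in\mathcal K]$, and $\mathcal L=1$ for the whole space. By rotation invariance, it suffices to show that for $u\ge u_0(\eta)$,
$$\mathcal L(\mathcal K\cap\{z_1<u\})\ge\mathcal L(\mathcal K)\,e^{-(1+\eta)Q(u)}.$$

Fix $t=(t_1,t')$. The function $g(z_1)=\mathbb E[e^{\langle t',Z'\rangle};(z_1,Z')\in\mathcal K]$ is bounded and positive near $0$. It is log-concave by Prékopa's theorem [22] that marginals of log-concave functions are log-concave. Let $t_0$ minimize $\int e^{t_0z}g(z)\phi_1(z)\,dz$. The minimum is at least $\mathcal L(\mathcal K)$, and the normalized density $e^{t_0z}g\phi_1$ has mean zero. Applying (23) to this density with exponent $t_1-t_0$ completes the proof. ∎

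## Appendix C. Proof of Lemma 3

Write $f\otimes f$ for the operator $g\mapsto\langle fg\rangle f$. We use the following facts.

The process $W$ has covariance $\mathsf K_1$, and $W(1)=\beta\xi(1)$. Under $\mathbb P^\circ$, its covariance is $\mathsf K_{t_0}$ with $t_0=v/(1+v)$. Under $\mathsf K_t$, the variable $W(1)$ has variance $t\beta^2$, and the conditional law of $W$ given $W(1)$ does not depend on $t$. Since $\beta>0$, the operator $\mathsf K_t$ is bounded below by a positive multiple of the identity when $t>0$.

**The function $\ell$.** If $v=0$, take the constant $\ell=\mathsf N(1,1)^{-1/2}$. Suppose $0<\lambda<1$. The operator $\mathsf K_\kappa-\lambda\mathsf N\succeq0$ is multiplication by $1-\lambda(1-b^2)\ge1-\lambda$, plus an operator with range in the span of $1$ and $b$. It is not invertible, by the definition of $\lambda$. By the Fredholm alternative it has a null vector. This vector has the form $(c_1+c_2b)/(1-\lambda(1-b^2))$, so it is continuous.

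**Parts (a) and (b).** If $v=0$, then $\Psi$ is constant and equals the maximal value of the density of $W'(1)$. This gives (b), and also (25) below.

Let $v>0$. Since $\kappa=(1+s)t_0$, the ratio
$$\phi_{t_0\beta^2}\big/\phi_{\kappa\beta^2}^{1+s}=\sqrt{1+s}\,(2\pi\kappa\beta^2)^{s/2}=:c_*$$
is constant. So the left side of (b) equals
$$\mathbb E\big[\phi_{t_0\beta^2}(W'(1))\Psi(W')^{-1-s}\big]=c_*\,\mathbb E\big[(\phi_\lambda/\phi_1)^{1+s}(W'(\ell))\big]\le c_*\int\phi_\lambda^{1+s}\phi_1^{-s}.\tag{24}$$
If $\lambda=1$, the inequality is an equality. If $\lambda<1$, then $(\phi_\lambda/\phi_1)^{1+s}$ is a multiple of a centered Gaussian density and $W'(\ell)$ has variance $1$. The expectation is therefore largest when the mean is $0$.

On the other hand, the factor $\phi_{\kappa\beta^2}(W(1))^{-s}$ turns $\mathbb P^\circ$ into $c_*$ times the law with covariance $\mathsf K_\kappa$. Under that law, $W(\ell)$ has variance $\lambda$ if $\lambda<1$. Hence $\mathbb E^\circ\Psi^{-s}$ equals the right side of (24), which proves (b). Evaluating the Gaussian integral gives
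$$\mathbb E^\circ\Psi^{-s}=(2\pi\Upsilon)^{s/2}\sqrt{\frac{1+s}{1+s-s\lambda}}.\tag{25}$$
For $s=0$, a direct computation gives $-\mathbb E^\circ\log\Psi=\frac12\log(2\pi\Upsilon)+\lambda/2$.

For $x>0$ and $s>-1$, integration by parts gives
$$\int e^{-sj}\big[\exp(-xe^{-j})-1\{j>0\}\big]dj=\frac{\Gamma(1+s)x^{-s}-1}s,$$
with the value $-\gamma_{\rm E}-\log x$ at $s=0$. The integral of the absolute value is at most $K(1+x^{-s}+|\log x|)$. Substituting $x=m\Psi$ and using (25) proves (a).

**Part (c).** Define the target covariance
$$\mathsf N^*=\mathsf K_\kappa+(1-\lambda)\,\mathsf N\ell\otimes\mathsf N\ell .$$
It is bounded below by a positive multiple of the identity. For $v=0$ this holds because $\mathsf N(\ell,1)\ne0$.

We claim that $\mathsf N^*\succeq\mathsf N$. If $\lambda=1$, this is the definition of $\lambda$. Suppose $\lambda<1$. The operator $\mathsf N^*-\mathsf N$ annihilates $\ell$. On the hyperplane $\{f:\mathsf N(f,\ell)=0\}$, its form agrees with that of
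$$\mathsf K_\kappa-\mathsf N=b^2-1\otimes1+\kappa\,b\otimes b+\alpha\otimes\alpha .$$
If this form were negative at such an $f$, it would be negative definite on the plane spanned by $f$ and $\ell$. That is impossible, since the form is nonnegative on the hyperplane $\{f:\langle f\rangle=0\}$. This proves the claim.

Write $\mathsf N^*-\mathsf N=b^2+\mathsf R$, where $\mathsf R$ has finite rank and its range is spanned by continuous functions. For $\varepsilon>0$, put
$$\mathsf R_\varepsilon=(b+\varepsilon)^{-1}\,\mathsf R\,(b+\varepsilon)^{-1}.$$
Since $b^2+\mathsf R\succeq0$, we have
$$\mathsf I+\mathsf R_\varepsilon\succeq1-\frac{b^2}{(b+\varepsilon)^2}\succeq\big(1-(1+\varepsilon)^{-2}\big)\mathsf I .$$
So there is a Gaussian likelihood ratio $h^\varepsilon$ that changes the covariance of $\mathcal Y$ to $\mathsf I+\mathsf R_\varepsilon$. It depends on finitely many $\mathcal Y(g)$ with $g$ continuous.

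Let $W'(f)=\xi(f)-\langle\alpha f\rangle\omega(1)$. The pair $(\mathcal Y,W')$ is independent of $\omega(1)$. Given $\mathcal Y$, the process $W'$ has mean $\mathcal Y(bf)$ and covariance $\mathsf N$. After reweighting by $h^\varepsilon$, it has covariance
$$\mathsf N_\varepsilon=\mathsf N+b^2+b\,\mathsf R_\varepsilon\,b.$$
As $\varepsilon\to0$, this converges to $\mathsf N^*$ in norm, because $b>0$ on the active frequencies.

We have $\xi(1)-\omega(1)=W'(1)-\beta\omega(1)$, and $W=W'$ where this difference vanishes. Hence, for bounded continuous $F$ of finitely many coordinates,
$$\mathbb E[\tilde h^\varepsilon F(W)]=\mathbb E\big[h^\varepsilon F(W')\,\phi_{\beta^2}(W'(1))\big].$$
Since $W$ determines $\xi$, it follows that
$$\tilde h^\varepsilon=\phi_{\beta^2}(W(1))\,\frac{d\mathcal N(0,\mathsf N_\varepsilon)}{d\mathcal N(0,\mathsf K_1)}(W).\tag{26}$$

For small $\varepsilon$, the covariances in (26) are invertible and differ from $\mathsf I$ by operators of bounded rank. The likelihood ratio is therefore a constant times the exponential of a quadratic form of bounded rank. Both sides of (26) are continuous functions of finitely many coordinates of $\xi$, so the identity also holds under $\mathbb P^\circ$. As $\varepsilon\to0$, the constant converges and the form converges in trace norm. So the right side converges in $\mathbb P^\circ$-probability to the same expression with $\mathsf N^*$ in place of $\mathsf N_\varepsilon$.

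It remains to identify this limit with $\Psi$.

- Let $v>0$. Passing from $\mathsf K_1$ to $\mathsf K_\kappa$ has likelihood ratio $(\phi_{\kappa\beta^2}/\phi_{\beta^2})(W(1))$. Passing from $\mathsf K_\kappa$ to $\mathsf N^*$ changes the variance of $W(\ell)$ from $\lambda$ to $1$ and preserves the conditional law given $W(\ell)$, because $\mathsf K_\kappa\ell=\lambda\mathsf N\ell$. This second step is trivial if $\lambda=1$. The limit is thus $\Psi$.
- Let $v=0$, so that $W(1)=0$ under $\mathbb P^\circ$. Under $\mathsf N^*$, the variance of $W(1)$ is $\mathsf N(1,1)$. Given $W(1)=0$, the covariance is $\mathsf K_0$ under both $\mathsf N^*$ and $\mathsf K_1$. The limit is thus $\phi_{\mathsf N(1,1)}(0)=\Psi$.

Finally, truncate $h^\varepsilon$ at a large level. Monotone convergence and a diagonal argument give the functions $h_l$. ∎

## Appendix D. Proofs of the Corollaries

### A. Proof of Corollary 1

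Choose $\theta_n$ so that $L_n(\theta_n)=nR-\frac12\log n$. Then $\mu=1$, and by (2) both $\theta_n-\theta$ and $s_n-s$ are $O(\log n/n)$.

By (8) and (12), the quantity $\epsilon_n$ if $s>0$, or $1-\epsilon_n$ if $s<0$, is asymptotic to $e^{-E_n}/(|s|\sqrt{2\pi nV})$. By (7), the probability in the corollary is asymptotic to $C(\theta)^s$ times this expression. It remains to expand $E_n$.

Put
$$\Phi_n(t,\theta')=\tfrac12tnd+\tfrac12\sum_i\log\big(1-t\min(\sigma_i^2,\theta')\big)-sL_n(\theta').$$
Let $t_n=s_n/((1+s_n)\theta_n)$ and $t=s/((1+s)\theta)$. Then $\Phi_n(t_n,\theta_n)=E_n-sL_n(\theta_n)$. The partial derivatives of $\Phi_n$ at a point $(t',\theta')$ are
$$\tfrac12\Big[nd-\sum_i\frac{\min(\sigma_i^2,\theta')}{1-t'\min(\sigma_i^2,\theta')}\Big]\qquad\text{and}\qquad\tfrac12\#\{i:\sigma_i^2>\theta'\}\Big[\frac s{\theta'}-\frac{t'}{1-t'\theta'}\Big].$$
Both are $O(\log n)$ on the segment from $(t_n,\theta_n)$ to $(t,\theta)$. So $\Phi_n(t_n,\theta_n)=\Phi_n(t,\theta)+o(1)$.

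For $0<a<1$, the vector $(\sin jw)_{j\le n}$ is an eigenvector of $\mathsf A^\top\mathsf A$, with eigenvalue $\sigma^2/S(w)$, when $\sin((n+1)w)=a\sin nw$. Hence $\sigma_i^2=S(w_i)$, where
$$nw_i+\arg(e^{\mathrm iw_i}-a)=i\pi,\qquad i=1,\dots,n .$$
The argument increases from $0$ to $\pi$, with derivative $(1-a\cos w)/(1+a^2-2a\cos w)$. The function $F$ is continuous and piecewise smooth. The trapezoidal rule in the variable $i\in[0,n+1]$ therefore gives
$$\sum_iF(w_i)=n\overline F+\mathcal B+O(1/n).$$
This also holds for $a=0$, where $F$ is constant and $\mathcal B=0$.

Thus $\Phi_n(t,\theta)=n(E-sR)+\mathcal B+o(1)$. We conclude that $E_n=nE-\frac s2\log n+\mathcal B+o(1)$. ∎

### B. Proof of Corollary 2

Let $\theta$ range over a small closed interval centered at $\theta_d$. Write $s=s_n(\theta)$, $V_n=\frac1{2n}\sum_i\Delta_i^2$ and $u=s\sqrt{nV_n}$.

We have $(1+s)\Delta_i=q_i+sq_i^2+O(s^2)$. By (2) and the finite-$n$ form of (4),
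$$d':=\overline{\min(S,\theta)}=d-2s\theta V_n+O(s^2+1/n).$$
The map $\theta\mapsto d'$ is bi-Lipschitz near $\theta_d$. So $|\theta-\theta_d|$ and $|s|$ are comparable up to $O(1/n)$, and $V_n=\mathbb V(d)+O(|s|+1/n)$. Since $\mathbb R'(d')=-1/(2\theta)$,
$$L_n(\theta)=n\mathbb R(d')+O(1)=n\mathbb R(d)+\sqrt{n\mathbb V(d)}\,u+O(1+u^2).$$

For $s\ge0$, (8) and the Berry–Esseen theorem give
$$\epsilon_n(\theta)=e^{-E_n}\big(e^{u^2/2}Q(u)+O(n^{-1/2})\big),\qquad E_n=u^2/2+O(u^3/\sqrt n).$$
If the interval is small enough, it follows that $\log\epsilon_n=\log Q(u)+O((1+u^3)/\sqrt n)$. The derivative of $-\log Q(x)$ is at least $c(1+x_+)$ for $x\ge-1$. Hence
$$Q^{-1}(\epsilon_n)=u+O\big((1+u^2)/\sqrt n\big).$$
For $s<0$, the same argument applies to $1-\epsilon_n$.

As $\theta$ traverses the interval, $Q^{-1}(\epsilon_n(\theta))$ covers $[-c\sqrt n,c\sqrt n]$. Substituting these estimates into Theorem 1 completes the proof. ∎
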